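# Query Lower Bounds for Quadratic Convergence in the Inverse Eigenvalue Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quasi-Newton method based on inverse iteration squares the error at the price of $n$ linear solves and one Jacobian. We bound the order of every adaptive method that reaches the data through operations of this kind. The bounds hold for almost every problem, for runs that are short compared with $n$. If a method uses $o(n)$ Jacobians and makes its solves at $o(n)$ parameter vectors, then each doubling of the order after the first takes $(1-o(1))n$ solves. If arbitrary solves and linear measurements are allowed and $n\ge 8(K+1)^3$, then $Kn(n+1)/2$ returned numbers give order at most $2^K$, and this count is asymptotically sharp. Finally, we determine the exact optimal order obtainable from $T$ matrices $A(c)$ and $R$ Jacobians when $n>(R+1)(4R+T+3)$.

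## 1 Introduction

Given real symmetric $n\times n$ matrices $A_1,\dots,A_n$ with $n\ge2$, put
$$A(c)=\sum_{j=1}^n c_jA_j,\qquad c\in\mathbb R^n. \tag{1}$$
Write $\lambda(c)$ for the vector of eigenvalues of $A(c)$ in increasing order, and $q_1(c),\dots,q_n(c)$ for the unit eigenvectors. In the inverse eigenvalue problem, $\lambda^*$ is prescribed and one looks for a solution $c^*$ of
$$f(c)\equiv\lambda(c)-\lambda^*=0. \tag{2}$$
We call the pair $(A,c^*)$ a *problem*. It is *regular* if the entries of $\lambda^*$ are distinct and the Jacobian $J(c^*)$ of $f$ is nonsingular.

Friedland, Nocedal and Overton [9] proposed replacing the eigenvectors in Newton's method by the result of one step of inverse iteration. Chan, Xu and Zhou [4] corrected the proof that this method converges quadratically on regular problems. Later variants solve the linear systems inexactly [3], avoid the Jacobian equation [13], or update the eigenvectors by matrix equations [1]. Two-step methods use each Jacobian twice and converge cubically [5, 15]. All these results are upper bounds on the error of particular methods.

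In this paper we prove lower bounds for all methods that use the same operations. For large $n$, and under the restrictions stated in §3, they show that the method of [4] needs nearly all of its linear solves and obtains from them the highest possible order. They also show that it reads less than three times the necessary amount of data, asymptotically, and that cubic convergence is optimal for two-step methods.

The closest earlier work that we know concerns general nonlinear equations. Kung and Traub [10] conjectured the maximal order of scalar iterations without memory, and Colbrook [6] proved their conjecture. Woźniakowski [16] studied the maximal order for systems. Such bounds do not apply to (2). They vary $f$ in a large class of functions, whereas (2) comes from the linear family (1), and a method for (2) sees the whole matrix $A(c)$ and not only $f(c)$. Query lower bounds for eigenvalue problems and linear systems [14, 7] concern a single matrix accessed through matrix-vector products. From that literature we borrow the idea of conditioning a random matrix on the answers received.

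The admissible methods are described in §2 and the results are stated in §3. In §4 we construct perturbations of the data that a method cannot detect. The lemmas of §5 turn these perturbations into statements about almost every problem. The theorems are proved by induction in §6, and §7 discusses their limits.

## 2 The Algorithms

At a point where the eigenvalues are distinct,
$$[J(c)]_{ij}=q_i(c)^TA_jq_i(c),\qquad J(c)c=\lambda(c). \tag{3}$$
Newton's method, called Method I in [4], is therefore $J(c^k)c^{k+1}=\lambda^*$. The quasi-Newton method, without its stopping test and sign convention, is the following.

**Method II.** Form $A(c^1)$ and set $q_i^1=q_i(c^1)$. For $k=1,2,\dots$:

(i) Form $[J_k]_{ij}=(q_i^k)^TA_jq_i^k$.

(ii) Solve $J_kc^{k+1}=\lambda^*$.

(iii) For $i=1,\dots,n$, solve $(A(c^{k+1})-\lambda_i^*I)v_i=q_i^k$ and set $q_i^{k+1}=v_i/\|v_i\|$.

Let $\mathcal S$ be the space of symmetric matrices with the Frobenius inner product, and let
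$$N=\dim\mathcal S=n(n+1)/2.$$
We identify $A$ with the tuple $(A_1,\dots,A_n)$ in the Euclidean space $\mathcal S^n$. We consider five kinds of *queries*. The *size* of a query is the number of scalars it returns.

| Query | Input | Answer | Size |
|---|---|---|---|
| assembly | $c$ | $A(c)$ | $N$ |
| row | $W\in\mathcal S$ | $(\langle A_j,W\rangle)_{j=1}^n$ | $n$ |
| solve | $c,\omega,g$ | $(A(c)-\omega I)^{-1}g$ | $n$ |
| product | $c,v$ | $A(c)v$ | $n$ |
| measurement | $F\in\mathcal S^n$ | $\langle A,F\rangle$ | $1$ |

A solve with a singular matrix only reports failure. A Jacobian consists of $n$ rows with $W=qq^T$, but we allow any $W$.

A *method* receives $\lambda^*$ and a starting vector $c^1$, assembles $A(c^1)$, makes a bounded number of further queries, and returns a vector $\hat c$. Each query, and $\hat c$, may be any Borel function of the input and of all earlier answers. Memory and arithmetic are thus unrestricted. In particular, any computation with a matrix that has been assembled is free.

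We say that the method *has order $p$* on a problem if $\|\hat c-c^*\|=O(\|c^1-c^*\|^p)$ as $c^1\to c^*$. Its order *exceeds* $p$ if
$$\|\hat c-c^*\|=o(\|c^1-c^*\|^p). \tag{4}$$
The order refers to the whole run. For example, by [4], Method II stopped at $c^{k+1}$ has order $2^k$ on regular problems, provided its solves do not fail. It uses the initial assembly, $kn$ rows and $(k-1)n$ solves. Method I has the same order with $k$ assemblies and $kn$ rows.

"Almost every problem" refers to Lebesgue measure on the pairs $(A,c^*)$. Almost every problem is regular. Indeed, almost always $c^*\neq0$ and $A(c^*)$ has distinct eigenvalues. With $c^*$ and $A(c^*)$ fixed, we have $J(c^*)c^*=\lambda^*\ne0$, while $J(c^*)$ can be prescribed freely on a complement of $c^*$. So $\det J(c^*)$ is a nonzero polynomial in the remaining data.

## 3 The Optimal Convergence Rates

Our first result concerns step (iii) of Method II.

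**Theorem 1** *Let $k,T,R$ be positive integers and suppose that $z=\lceil\sqrt{2n(R+T+2)}\,\rceil<n$. Consider a method whose queries after the initial assembly are at most $Rn$ rows and at most $k(n-z)$ solves and products. Suppose that $c^1$ and the parameter vectors of these solves and products always span a space of dimension at most $T$. Then, for almost every problem, its order does not exceed $2^k$.*

For Method II stopped at $c^{k+1}$ we have $T=R=k$. If $n\ge4(k+1)^3$, then $kz\le n$, so $(k-1)n\le k(n-z)$. Hence no choice of shifts, right-hand sides or extrapolation improves its order $2^k$. Moreover, if $k\ge2$ and $z\approx2\sqrt{n(k+1)}$ of the $n$ solves are dropped in each iteration, the order falls to at most $2^{k-1}$.

The second result places no restriction on the kinds of queries or on the parameter vectors.

**Theorem 2** *Let $K$ be a positive integer and $n\ge8(K+1)^3$. If the queries of a method, including the initial assembly, have total size at most $KN$, then for almost every problem its order does not exceed $2^K$. Conversely, there is a method of total size at most*
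$$\left(K+4\left\lceil K/\lfloor\log_2n\rfloor\right\rceil\right)N$$
*that has order $2^K$ on every regular problem.*

As $K\to\infty$ in this range, the optimal size per doubling of the order is therefore $(1+o(1))N$. Method II, run with assembled matrices, uses $N+n^2<3N$.

The third result gives the exact trade-off between assemblies and Jacobians. Let
$$p(T,R)=\max\Big\{\prod_{i=1}^R(1+s_i):\ s_i\in\{0,1,2,\dots\},\ \sum_{i=1}^R s_i\le T\Big\}. \tag{5}$$

**Theorem 3** *Let $T,R$ be positive integers with $\ell=n-4R-T-3\ge1$. Consider a method whose queries are at most $T$ assemblies, including the initial one, and at most $Rn$ rows. For almost every problem, its order does not exceed $p(T,\lfloor Rn/\ell\rfloor)$, which is at most $2^T$. If $n>(R+1)(4R+T+3)$, this bound equals $p(T,R)$, and some such method has order $p(T,R)$ on every regular problem.*

Thus the first $k$ iterations of Methods I and II have optimal order whenever $k\le(n-4)/5$. For $n\ge19$, two assemblies and one Jacobian give order three and no more. For a scalar equation, in contrast, two function values and one derivative give order four [10].

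The idea of the proofs is to follow the space $H$ of changes in $A$ that leave all answers so far unchanged. Suppose that $H$ can change $A(c^*)$ by an amount $r$ in enough directions. The second-order terms of the eigenvalues cannot all cancel, so $c^*$ can be moved by about $r^2$ in many directions. The earlier queries cannot be well adapted to all these positions of $c^*$. Hence $A(c^*)$ is still uncertain by about $r^2$ in nearly every direction, and the argument can be repeated.

## 4 Perturbation Theory

Fix a regular problem $(A^0,c^0)$ with spectrum $\lambda^0$. By the implicit function theorem, there are a ball about $c^0$ and a closed ball $\Omega'$ about $(A^0,\lambda^0)$ with the following property. For $(A,\lambda^*)\in\Omega'$, equation (2) has exactly one solution $c^*=c^*(A,\lambda^*)$ in the first ball, and this solution is regular and depends analytically on the data. Let $\Omega$ be the closed ball concentric with $\Omega'$ and of half its radius.

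Throughout this section, $(A,\lambda^*)\in\Omega$, $0<r\le1$ and $0<t\le t_0$. The small positive constants $t_0$ and $\gamma$, and the constants in $O(\cdot)$, depend only on $\Omega'$. We perturb $A$ and keep $\lambda^*$ fixed.

We write $\sigma_i$ for the $i$th largest singular value, taken to be zero beyond the rank, and $\Pi_G$ for the orthogonal projection onto $G$. For $B\in\mathcal S$ and $u\in\mathbb R^n$, let $B\otimes u\in\mathcal S^n$ be the family $c\mapsto(u^Tc)B$. Note that $\langle\Delta,B\otimes u\rangle=\langle\Delta(u),B\rangle$.

Matrix entries are taken in the basis $q_i=q_i(c^*)$. For $B\in\mathcal S$ and $y\in\mathbb R^n$, define
$$d(B)_i=B_{ii},\qquad \Phi(B)_i=\sum_{j\ne i}\frac{B_{ij}^2}{\lambda_i^*-\lambda_j^*},\qquad Dy=\sum_iy_iq_iq_i^T.$$
Let $L_y(B)$ be the matrix with zero diagonal and off-diagonal entries $B_{ij}(y_i-y_j)/(\lambda_i^*-\lambda_j^*)$.

**Lemma 1** *Let $\|\Delta\|\le1$ and $\Delta(c^*)=rB$, where $\|B\|\le1$. Let $c^*+e$ and $D_t$ be the solution and the map $D$ that belong to $A+t\Delta$. Then*
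$$J(c^*)e=-tr\,d(B)-t^2r^2\Phi(B)+O\big(t^2r\|d(B)\|+t^3r^2\big). \tag{6}$$
*If $d(B)=0$, then also*
$$D_ty=Dy+trL_y(B)+O(t^2r^2\|y\|). \tag{7}$$

**Proof:** Differentiating (2) with respect to $t$ gives $\|de/dt\|=O(\|\Delta(c^*+e)\|)=O(r+\|e\|)$. Hence $e=O(tr)$ by Gronwall's inequality. The matrix at the solution changes by
$$E=trB+A(e)+t\Delta(e)=O(tr).$$
Its eigenvalues do not change, so the second-order expansion of simple eigenvalues gives
$$0=d(E)+\Phi(E)+O(t^3r^3).$$
By (3), $d(A(e))=J(c^*)e$. For small $t_0$ it follows that $e=O(tr\|d(B)\|+t^2r^2)$. Substituting this estimate and $\Phi(E)=t^2r^2\Phi(B)+O(tr\|e\|)$, we obtain (6).

The first-order expansion of the eigenvectors gives $D_ty=Dy+L_y(E)+O(\|E\|^2\|y\|)$. If $d(B)=0$, then $E=trB+O(t^2r^2)$, and (7) follows. $\square$

For subspaces $V\subset\mathbb R^n$, $H\subset\mathcal S^n$ and $\mathcal W\subset\mathcal S$, we define three functions of $A$:
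$$\alpha(V)=\operatorname{dist}(c^*,V),\qquad \beta_i(H)=\sigma_i\big(H\ni\Delta\mapsto\Delta(c^*)\big),\qquad \rho_i(\mathcal W)=\sigma_i(\Pi_{\mathcal W^\perp}D). \tag{8}$$
Given $H$ and $t$, we say that an inequality *can be reached* if it holds with $A$ replaced by $A+\Delta$, for some $\Delta\in H$ with $\|\Delta\|\le t$. The subspaces stay fixed in this replacement.

The next lemma is the main step for Theorems 1 and 2.

**Lemma 2** *Suppose that $\beta_{(h+1)n}(H)\ge r$.*

(a) *If $\dim V'<h$, then $\alpha(V')\ge\gamma t^2r^2$ can be reached.*

(b) *If $\operatorname{codim}H\le m$ and $m'=\lfloor(m+N)/h\rfloor<N$, then $\beta_{N-m'}(H)\ge\gamma t^2r^2$ can be reached.*

**Proof:** By hypothesis, $\mathcal S$ has a subspace of dimension $(h+1)n$ in which every $B$ with $\|B\|\le1$ satisfies $rB=\Delta(c^*)$ for some $\Delta\in H$ with $\|\Delta\|\le1$. It contains a subspace $G$ of dimension $hn$ consisting of matrices with zero diagonal.

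Let $G_i$ be the set of matrices in $G$ whose first $i$ rows vanish. In the chain $G=G_0\supset\dots\supset G_n=0$, the dimension drops by at most $n$ at each step. So at least $h$ inclusions are strict. If $B\in G_{i-1}\setminus G_i$, then
$$\Phi(B)_1=\dots=\Phi(B)_{i-1}=0,\qquad \Phi(B)_i=\sum_{j>i}\frac{B_{ij}^2}{\lambda_i^*-\lambda_j^*}<0.$$
Hence $\Phi(G)$ contains $h$ linearly independent vectors. The maximum of $\sigma_h[\Phi(B_1),\dots,\Phi(B_h)]$ over $B_l\in G$ with $\|B_l\|\le1$ is therefore positive. It is a continuous function of $(\lambda^*,G)$, which ranges over a compact set, so it has a uniform positive lower bound.

Apply (6) to maximizers $B_1,\dots,B_h$. We obtain $h$ perturbations in $H$, of norm at most $t$, whose solutions $c^*+e_l$ satisfy
$$\theta\equiv\sigma_h[e_1,\dots,e_h]\ge\gamma' t^2r^2 \tag{9}$$
for a constant $\gamma'>0$.

(a) Some combination of the $e_l$ with a unit coefficient vector is orthogonal to $V'$. Hence $\operatorname{dist}(e_l,V')\ge\theta/\sqrt h$ for some $l$. One of $c^*$ and $c^*+e_l$ then has distance at least $\theta/(2\sqrt h)$ from $V'$.

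(b) Let $H'=\{\Delta\in H:\Delta(c^*)=0\}$, which has codimension at most $m+N$. Let $\xi_l$ be the $(N-m')$th singular value of the map $H'\ni\Delta\mapsto\Delta(e_l)$. The adjoint of this map is $W\mapsto\Pi_{H'}(W\otimes e_l)$. So there is a subspace $U_l\subset\mathcal S$ of dimension $m'+1$ on which
$$\|\Pi_{H'}(W\otimes e_l)\|\le\xi_l\|W\|.$$
Since $h(m'+1)>m+N$, we can choose $W_l\in U_l$ with $\sum_l\|W_l\|^2=1$ and $\sum_lW_l\otimes e_l\in H'$. Then
$$\theta\le\Big\|\sum_lW_l\otimes e_l\Big\|=\Big\|\sum_l\Pi_{H'}(W_l\otimes e_l)\Big\|\le\sqrt h\,\max_l\xi_l.$$
On $H'$ we have $\Delta(c^*+e_l)=\Delta(e_l)$. Thus $\beta_{N-m'}(H)\ge\xi_l$ after the $l$th perturbation, and (9) completes the proof. $\square$

Theorem 3 needs two further lemmas. In both we assume that
$$B\otimes u\in H\quad\text{whenever } B\perp\mathcal W\text{ and }u\perp V. \tag{10}$$
If $\alpha(V)\ge r$, we fix $u\perp V$ with $\|u\|\le1$ and $u^Tc^*=r$.

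**Lemma 3** *Suppose that (10) holds, $\alpha(V)\ge r$ and $\rho_h(\mathcal W)\ge s\ge r$. If $\dim V'<h$, then $\alpha(V')\ge\gamma trs$ can be reached.*

**Proof:** The restriction of $d$ to $\mathcal W^\perp$ is the adjoint of $\Pi_{\mathcal W^\perp}D$. The image of the unit ball under it therefore contains the ball of radius $s$ in some $h$-dimensional subspace. Choose $y$ in that subspace with $\|y\|=s$ and $J(c^*)^{-1}y\perp V'$. Choose $B\perp\mathcal W$ with $\|B\|\le1$ and $d(B)=y$. For $\Delta=B\otimes u$, formula (6) and $r\le s$ give
$$e=-trJ(c^*)^{-1}y+O(t^2rs).$$
So $\operatorname{dist}(e,V')\ge2\gamma trs$, and one of $c^*$ and $c^*+e$ has the required distance. $\square$

**Lemma 4** *Suppose that (10) holds, $\alpha(V)\ge r$, $\dim\mathcal W\le Rn$ and $n>4R+2$. Then $\rho_{n-4R-2}(\mathcal W)\ge\gamma tr$ can be reached.*

**Proof:** Let $\mathcal O\subset\mathcal S$ be the space of matrices with zero diagonal. The subspace $G=\mathcal O\cap\mathcal W^\perp$ has codimension at most $Rn$ in $\mathcal O$. For $B\in G$, define the linear map $\Psi_B:y\mapsto\Pi_GL_y(B)$. Let $\Psi_{B_0}$ have the largest rank among these maps, say $n-\kappa$. Constant vectors lie in its kernel, so $\kappa\ge1$.

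We bound $\kappa$ by an argument going back to Flanders [8]. If $y\in\ker\Psi_{B_0}$, then $\Psi_By$ lies in the range of $\Psi_{B_0}$ for every $B\in G$. Otherwise $\Psi_{B_0+\zeta B}$ would have larger rank for small $\zeta\ne0$. Consequently,
$$\dim L_y(G)\le Rn+n-\kappa<(R+1)n.$$
Some $\kappa$ coordinates of a vector in the kernel can be prescribed freely, so we may take $y$ with at least $\kappa$ distinct entries. Then $y_i\ne y_j$ for at least $n(\kappa-1)/2$ pairs $i<j$. The number of these pairs is the rank of $L_y$ on $\mathcal O$, so
$$\dim L_y(G)\ge n(\kappa-1)/2-Rn.$$
The two inequalities give $\kappa\le4R+2$.

By compactness, as in Lemma 2, there is $B\in G$ with $\|B\|\le1$ and $\sigma_{n-4R-2}(\Psi_B)\ge2\gamma$. Take $\Delta=B\otimes u$. Since $\Pi_GD=0$, formula (7) gives $\Pi_GD_t=tr\Psi_B+O(t^2r^2)$. The lemma follows because $G\subset\mathcal W^\perp$. $\square$

## 5 Preliminary Lemmas

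We now fix a method and run it on random data. A *setting* consists of a number $\epsilon\in(0,1]$, vectors $c^1\ne0$ and $\lambda^*$, and a matrix $M\in\mathcal S$. Given a setting, we draw $A$ from the affine space $\{A:A(c^1)=M\}$ with density proportional to $e^{-\|A\|^2/2}$. Let $\mathcal E$ be the event
$$(A,\lambda^*)\in\Omega\quad\text{and}\quad\alpha(\operatorname{span}c^1)\ge\epsilon. \tag{11}$$

For a random variable $X$, we write $X\gtrsim\epsilon^a$ if for every $\delta>0$ there is $\tau>0$ such that
$$\Pr(\mathcal E\text{ and }X<\tau\epsilon^a)\le\delta\quad\text{in every setting}. \tag{12}$$
The exponent $a$ may be random. Constants denoted by $C$ do not depend on the setting.

The *history* is the list of queries and answers so far. A *moment* of the run is a stopping time for the history. Assertions about a moment are understood on the event that it occurs. At each moment, let $H$ be the space of all $\Delta\in\mathcal S^n$ such that:

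- $\Delta(c)=0$ for each assembly at $c$;
- $\langle\Delta_j,W\rangle=0$ for all $j$, for each row $W$;
- $\Delta(c)v=0$ for each product $A(c)v$, and for each solve at $c$ with answer $v$;
- $\langle\Delta,F\rangle=0$ for each measurement $F$.

A query lowers $\dim H$ by at most its size.

**Lemma 5** *At any moment, the conditional distribution of $A$ given the history is almost surely carried by a translate $\mathbb A$ of $H$. It has a density on $\mathbb A$, which is at most $C$ wherever $(A,\lambda^*)\in\Omega$.*

**Proof:** We show by induction that the density is proportional to $|\pi(A)|e^{-\|A\|^2/2}$, where $\pi$ is a nonzero polynomial on $\mathbb A$ of degree at most $n$ times the number of queries. This holds initially. Each query is determined by the preceding history. If its answer is linear in $A$, conditioning just restricts the density to a smaller affine space.

Consider a solve. If $\det(A(c)-\omega I)$ vanishes identically on $\mathbb A$, nothing is learned. Otherwise $v(A)=(A(c)-\omega I)^{-1}g$ is a rational map defined almost everywhere on $\mathbb A$. Let $\nu\le n$ be the maximal rank of its differential $v'$. If $\nu=0$, then $v$ is constant and nothing changes.

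If $\nu>0$, the image is a semialgebraic set of dimension $\nu$. After we discard a subset of lower dimension, whose preimage is null, it is a smooth manifold $\mathcal M$. The fibre over $v\in\mathcal M$ is the affine space
$$\{A\in\mathbb A:(A(c)-\omega I)v=g\}$$
less a null subset. By the coarea formula, the conditional density on this fibre is proportional to the old density divided by the $\nu$-dimensional Jacobian of $v'$.

To compute this Jacobian, we differentiate and obtain
$$(A(c)-\omega I)\,v'(A)\Delta=-\Delta(c)v,\qquad\Delta\in H.$$
The right-hand side is the same linear map of $\Delta$ at all points of the fibre. For almost every answer $v$ it has rank $\nu$, and $A(c)-\omega I$ maps the tangent space of $\mathcal M$ at $v$ onto its range. Let $\pi_v(A)$ be the determinant of this map between two fixed $\nu$-dimensional spaces, in orthonormal bases. It is a polynomial of degree at most $\nu$, and the product of $|\pi_v(A)|$ and the Jacobian is constant on the fibre. So $\pi$ is replaced by $\pi\pi_v$, which completes the induction.

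Finally, take the point of $\mathbb A$ nearest to $0$ as origin. The points with $(A,\lambda^*)\in\Omega$ lie in a ball of fixed radius about it. On polynomials of bounded degree, the supremum norm on this ball is equivalent to the Gaussian $L^1$ norm. This bounds the normalized density. $\square$

The next lemma is a standard type of estimate in tame geometry, see [17]. We use two facts from [2]. Sets defined from semialgebraic conditions by quantifiers are semialgebraic. The members of a semialgebraic family of subsets of $\mathbb R$ consist of a uniformly bounded number of points and intervals.

**Lemma 6** *Let $\mathcal B$ range over a semialgebraic family of subsets of a fixed bounded set in $\mathcal S^n$. There is $C$ such that, for every affine subspace $\mathbb A$ and every $t>0$, if $\mathcal B\cap\mathbb A$ contains no closed ball of $\mathbb A$ of radius $t$, then its volume in $\mathbb A$ is at most $Ct$.*

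**Proof:** Choose an orthonormal basis $F_1,\dots,F_\nu$ for the directions of $\mathbb A$. Put $\mathcal B_0=\mathcal B\cap\mathbb A$ and
$$\mathcal B_i=\{A:\ A+\zeta F_i\in\mathcal B_{i-1}\text{ for all }|\zeta|\le t\}.$$
By hypothesis $\mathcal B_\nu$ is empty. These sets form semialgebraic families, with $\mathbb A$, the basis and $t$ as further parameters. Each line parallel to $F_i$ thus meets $\mathcal B_{i-1}$ in boundedly many points and intervals. Each interval loses length at most $2t$ in passing to $\mathcal B_i$. By Fubini's theorem, $\mathcal B_{i-1}\setminus\mathcal B_i$ has volume $O(t)$, and we sum over $i$. $\square$

We can now show that an inequality which can be reached holds, with high probability, without any perturbation.

**Lemma 7** *At a moment of the run, let $V,V',\mathcal W$ and $a\ge b\ge0$ be determined by the history. Under the conditions on subspaces and dimensions in Lemmas 2(a), 2(b), 3 and 4 respectively, we have*
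$$\beta_{(h+1)n}(H)\gtrsim\epsilon^a\ \Longrightarrow\ \alpha(V')\gtrsim\epsilon^{2a}, \tag{13}$$
$$\beta_{(h+1)n}(H)\gtrsim\epsilon^a\ \Longrightarrow\ \beta_{N-m'}(H)\gtrsim\epsilon^{2a}, \tag{14}$$
$$\alpha(V)\gtrsim\epsilon^a,\ \ \rho_h(\mathcal W)\gtrsim\epsilon^b\ \Longrightarrow\ \alpha(V')\gtrsim\epsilon^{a+b}, \tag{15}$$
$$\alpha(V)\gtrsim\epsilon^a\ \Longrightarrow\ \rho_{n-4R-2}(\mathcal W)\gtrsim\epsilon^a. \tag{16}$$

**Proof:** Let $\delta>0$. Choose $\tau\le1$ so that the hypotheses of the relevant lemma, with $r=\tau\epsilon^a$ and $s=\tau\epsilon^b$, hold on $\mathcal E$ except with probability $\delta/2$.

Condition on the history. Let $\mathcal B$ be the set of $A$ with $(A,\lambda^*)\in\Omega$ at which these hypotheses hold but the inequality to be reached fails. The functions (8) are semialgebraic in $A$, $\lambda^*$ and the projections onto the subspaces. So $\mathcal B$ belongs to a fixed semialgebraic family, whose parameters are $\lambda^*,r,s,t$ and these projections.

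By the relevant lemma, no point of $\mathcal B\cap\mathbb A$ is the centre of a closed ball of $\mathbb A$ of radius $t$ contained in $\mathcal B$. Lemmas 5 and 6 give $\Pr(A\in\mathcal B)\le Ct$. Choose $t\le t_0$ with $Ct\le\delta/2$. The inequality to be reached then holds at $A$ itself on $\mathcal E$, except with probability $\delta$. Since $\tau$ and $t$ do not depend on the setting, this is (12). $\square$

The last lemma of this section passes from random data to individual problems.

**Lemma 8** *Suppose that $\|\hat c-c^*\|\gtrsim\epsilon^p$ for each ball $\Omega$ as in §4. Then, for almost every problem, the order of the method does not exceed $p$.*

**Proof:** Consider the Borel set of triples $(A,\lambda^*,w)$, with $(A,\lambda^*)\in\Omega$ and $\|w\|\le1$, for which the starting vectors $c^1=c^*+w/i$ give errors $o(i^{-p})$ as the integer $i$ tends to infinity. We claim that this set is null.

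Suppose not. We have $i\,\alpha(\operatorname{span}c^1)\to\operatorname{dist}(w,\operatorname{span}c^*)$, and the limit is positive for almost every $w$. By Egorov's theorem, there are a subset of positive measure, a number $\eta\in(0,1)$ and a sequence $\tau_i\to0$ such that, on this subset and for all large $i$,
$$\alpha(\operatorname{span}c^1)\ge\eta/i,\qquad\|\hat c-c^*\|<\tau_i(\eta/i)^p. \tag{17}$$
The corresponding triples $(A,\lambda^*,c^1)$ have measure at least a constant times $i^{-n}$.

We apply Fubini's theorem with outer variables $c^1$, $M=A(c^1)$ and $\lambda^*$. Here $M$ is bounded, and $\|c^1\|$ is bounded above and away from zero. In particular, the Jacobian factor $\|c^1\|^{-N}$ of this decomposition is bounded. By the Hoffman–Wielandt inequality, $\lambda^*$ is within $O(1/i)$ of the spectrum of $M$. The outer variables therefore range over a set of measure $O(i^{-n})$.

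It follows that, for some value of the outer variables, the matrices $A$ that satisfy $(A,\lambda^*)\in\Omega$ and (17) have volume at least a positive constant in $\{A:A(c^1)=M\}$. They lie in a fixed bounded set, so their Gaussian probability is also bounded below, independently of $i$. With $\epsilon=\eta/i$, this contradicts (12) and proves the claim.

If (4) holds for a problem from $\Omega$, then every nonzero $w$ in the unit ball gives a triple in this null set. So the corresponding pairs $(A,\lambda^*)$ form a null set. The map $(A,\lambda^*)\mapsto(A,c^*)$ is a diffeomorphism from the interior of $\Omega$ onto a neighbourhood of $(A^0,c^0)$. Countably many such neighbourhoods cover the regular problems. $\square$

## 6 The Mathematical Induction

By Lemma 8, each lower bound follows once we show $\alpha(\operatorname{span}\hat c)\gtrsim\epsilon^p$ for the appropriate $p$.

**Proof of Theorem 1:** Put $h=T+1$. Divide the run into $k$ phases by cutting it after every $(n-z)$th solve or product, for at most $k-1$ cuts. The last phase extends to the end of the run, and phases may be empty. Let $V_i$ be the span of $c^1$ and of the parameter vectors used in the first $i$ phases. We prove that
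$$\alpha(V_i)\gtrsim\epsilon^{2^i}. \tag{18}$$
For $i=0$ this follows from (11).

Assume (18) for $i-1$, and consider the end of phase $i$. Let $\mathcal W$ be the span of the matrices $W$ of all rows so far. Let $Z$ be the orthogonal complement of the vectors $v$ returned by solves or used in products during phase $i$. Then $\dim Z\ge z$. The symmetric matrices $B\perp\mathcal W$ with range in $Z$ form a space of dimension at least
$$z(z+1)/2-Rn\ge(T+2)n=(h+1)n.$$
For every such $B$ and every $u\perp V_{i-1}$, we have $B\otimes u\in H$. Indeed, this family vanishes at the parameter vectors of the earlier phases, annihilates the vectors $v$ of the present phase, and takes values orthogonal to $\mathcal W$. Therefore
$$\beta_{(h+1)n}(H)\ge\alpha(V_{i-1})\gtrsim\epsilon^{2^{i-1}}.$$
Since $\dim V_i<h$, implication (13) gives (18) for $i$. At the end of phase $k$ we apply (13) with $V'=\operatorname{span}\hat c$ instead, and obtain $\alpha(\operatorname{span}\hat c)\gtrsim\epsilon^{2^k}$. $\square$

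**Proof of Theorem 2:** Put $h=2K(K+1)$ and $m=KN$, so that $m'=\lfloor N/(2K)\rfloor$. Replace each assembly after the first by $N$ measurements. All remaining queries then have size at most $n$, and their total size is at most $(K-1)N$.

For $i<K$, end phase $i$ when their accumulated size first reaches $i(K-1)N/K$, or when the run ends. End phase $K$ when the run ends. Each phase has size at most $(K-1)N/K+n$. Let $H_i$ be the space $H$ after phase $i$. We prove that
$$\beta_{N-m'}(H_i)\gtrsim\epsilon^{2^i}. \tag{19}$$
For $i=0$, all $N$ singular values equal $\alpha(\operatorname{span}c^1)$, so (19) holds.

Assume (19) for $i-1$. If $H'$ has codimension at most $\nu$ in $H$, then $\beta_j(H')\ge\beta_{j+\nu}(H)$ by interlacing. Moreover,
$$N-m'-\frac{(K-1)N}{K}-n\ge\frac{N}{2K}-n\ge(h+1)n,$$
because $n+1\ge8K(K^2+K+1)=4K(h+2)$. Hence $\beta_{(h+1)n}(H_i)\gtrsim\epsilon^{2^{i-1}}$, and (14) gives (19) for $i$. For $i=K$, implication (13) gives $\alpha(\operatorname{span}\hat c)\gtrsim\epsilon^{2^K}$. This proves the lower bound.

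For the converse we use an inexact Newton method, in the spirit of [3]. We group $K$ iterations into blocks of at most $\lfloor\log_2n\rfloor$. Let a block start at $x^1$, with error $\delta$, and form $J(x^1)$ by $n$ rows. In iteration $i$ of the block, we assemble $A(x^i)$ and compute its eigenvectors. Starting from $x=x^i$, we repeat
$$x\leftarrow x+J(x^1)^{-1}\big(\lambda^*-J(x^i)x\big) \tag{20}$$
$2^{i-1}$ times and call the result $x^{i+1}$. The entries of $J(x^i)x$ are $q_l(x^i)^TA(x)q_l(x^i)$, so each repetition takes $n$ measurements.

Suppose that $x^i-c^*=O(\delta^{2^{i-1}})$. The fixed point of (20) is the Newton iterate of $x^i$. It is within $O(\delta^{2^i})$ of $c^*$ and within $O(\delta^{2^{i-1}})$ of $x^i$. The contraction factor of (20) is $O(\delta)$. Hence $x^{i+1}-c^*=O(\delta^{2^i})$, and the whole run has order $2^K$. Apart from its assemblies, a block has size at most $n^2+n\,2^{\lfloor\log_2n\rfloor}<4N$. $\square$

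**Proof of Theorem 3:** Put $h=T+1$, so that $h+\ell=n-4R-2$. At each moment, let $V$ be the span of the vectors at which assemblies have been made, and let $\mathcal W$ be the span of the matrices of the rows. Then (10) holds.

Call the moment after every $\ell$th row a *renewal*. Let $\nu$ be the number of rows since the last renewal, or since the start. By induction on the number of queries, we define exponents $a\ge b\ge0$, determined by the history, such that
$$\alpha(V)\gtrsim\epsilon^a,\qquad\rho_{h+\ell-\nu}(\mathcal W)\gtrsim\epsilon^b. \tag{21}$$
Initially $\mathcal W=0$ and $D$ is an isometry, so (21) holds with $a=1$ and $b=0$. There are three cases in the induction step.

- A row increases $\nu$ by one and $\dim\mathcal W$ by at most one. It preserves (21) by interlacing.
- When $\nu$ reaches $\ell$, implication (16) allows us to reset $\nu=0$ and $b=a$.
- Just before an assembly at $c$, we apply (15) with $V'=V+\operatorname{span}c$, whose dimension is at most $T$. After the assembly, (21) holds with $a$ replaced by $a+b$.

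At the end of the run, (15) gives $\alpha(\operatorname{span}\hat c)\gtrsim\epsilon^{a+b}$.

The final exponent thus results from at most $T$ steps $a\leftarrow a+b$: at most $T-1$ for assemblies and one for the output. Steps before the first renewal leave $a=1$. If $s_i$ steps follow the $i$th renewal and precede the next, together they multiply $a$ by $1+s_i$. There are at most $\lfloor Rn/\ell\rfloor$ renewals. So the final exponent is at most $p(T,\lfloor Rn/\ell\rfloor)$, and the lower bound follows because $\epsilon\le1$.

Since $1+s\le2^s$, this exponent is at most $2^T$. The inequality $n>(R+1)(4R+T+3)$ is equivalent to $Rn<(R+1)\ell$, and it gives $\lfloor Rn/\ell\rfloor=R$.

The order $p(T,R)$ is attained by the method of Shamanskii [12]. Starting from $x^0$, each step $x\leftarrow x-J(x^0)^{-1}f(x)$ multiplies the error by $O(\|x^0-c^*\|)$. Hence $s\ge1$ steps have order $1+s$, and they take $s$ assemblies and $n$ rows. We compose such cycles, with lengths equal to the nonzero maximizers $s_i$ in (5). $\square$

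## 7 Concluding Remarks

The lower bounds also hold almost surely for randomized methods, by Fubini's theorem applied to the random seed.

Suppose that an assembly and a Jacobian are each counted as one evaluation. Since $1+s\le3^{(1+s)/3}$ for integers $s\ge0$, we have $p(T,R)\le3^{(T+R)/3}$, with equality when $T=2R$. In the range where Theorem 3 is exact, the order per evaluation $2^{1/2}$ of Method II can therefore be raised to $3^{1/3}$ by two-step methods, and no further.

Some restriction on the length of the run is necessary, as it is in the classical lower bounds for optimization [11], because $n$ assemblies determine $A$ completely. Our theorems therefore concern a fixed number of iterations as $c^1\to c^*$, and not the limit of infinitely many iterations for fixed $n$. They count queries and not arithmetic operations. They say nothing about special families, such as Toeplitz matrices, which form null sets.

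We do not know whether the restriction on the span of the parameter vectors can be removed from Theorem 1. Without it only Theorem 2 applies, and it requires about $n/2$ solves and rows together for each doubling of the order.

## References

[1] K. Aishima, *A quadratically convergent algorithm based on matrix equations for inverse eigenvalue problems*, Linear Algebra Appl., 542 (2018), 310–333.

[2] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[3] R. H. Chan, H. L. Chung and S. F. Xu, *The inexact Newton-like method for inverse eigenvalue problem*, BIT, 43 (2003), 7–20.

[4] R. H. Chan, S. F. Xu and H. M. Zhou, *On the convergence rate of a quasi-Newton method for inverse eigenvalue problems*, SIAM J. Numer. Anal., 36 (1999), 436–441.

[5] X. S. Chen, C. T. Wen and H. W. Sun, *Two-step Newton-type methods for solving inverse eigenvalue problems*, Numer. Linear Algebra Appl., 25 (2018), e2185.

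[6] M. J. Colbrook, *Adversarial Wronskians: A proof of the Kung–Traub conjecture*, arXiv:2610.40660, 2026.

[7] M. Dereziński, E. N. Epperly and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, 2026.

[8] H. Flanders, *On spaces of linear transformations with bounded rank*, J. London Math. Soc., 37 (1962), 10–16.

[9] S. Friedland, J. Nocedal and M. L. Overton, *The formulation and analysis of numerical methods for inverse eigenvalue problems*, SIAM J. Numer. Anal., 24 (1987), 634–667.

[10] H. T. Kung and J. F. Traub, *Optimal order of one-point and multipoint iteration*, J. ACM, 21 (1974), 643–651.

[11] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[12] V. E. Shamanskii, *A modification of Newton's method*, Ukrainian Math. J., 19 (1967), 118–122.

[13] W. P. Shen, C. Li and X. Q. Jin, *A Ulm-like method for inverse eigenvalue problems*, Appl. Numer. Math., 61 (2011), 356–367.

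[14] M. Simchowitz, A. El Alaoui and B. Recht, *Tight query complexity lower bounds for PCA via finite sample deformed Wigner law*, Proc. 50th ACM Symposium on Theory of Computing, 2018.

[15] Y. Wang and W. P. Shen, *An extended two-step method for inverse eigenvalue problems with multiple eigenvalues*, Numer. Math. Theor. Meth. Appl., 16 (2023), 968–992.

[16] H. Woźniakowski, *Maximal stationary iterative methods for the solution of operator equations*, SIAM J. Numer. Anal., 11 (1974), 934–949.

[17] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Math. 1834, Springer, Berlin, 2004.
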